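# The Nelder-Mead simplex algorithm can take superpolynomial time on well-conditioned quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a superpolynomial worst-case lower bound for the Nelder-Mead algorithm in exact arithmetic. In every sufficiently large dimension $n$, there is a strictly convex quadratic, with condition number arbitrarily close to $1$, on which the algorithm starts from a regular simplex and makes at least $n^{\sqrt n/100}$ consecutive reflections. During this time the best vertex does not move, the simplex keeps its size and shape, and all vertices stay away from the minimizer. We assume that the reflection parameter is $1$. The other parameters are arbitrary, so the bound covers both the standard method and the adaptive method of Gao and Han. The same bound holds for $\mathbf x^T\mathbf x$ on an open set of nearly regular initial simplices, and for a coordinate initial simplex on a quadratic with condition number at most $1+3/n$.

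**Keywords** Nelder-Mead method · Reflection · Effect of dimensionality · Adaptive parameter · Worst-case complexity

## 1 Introduction

The Nelder-Mead algorithm [11] seeks a minimizer of $f:\mathbb R^n\to\mathbb R$ by updating a simplex. An iteration orders the vertices so that $f(\mathbf x_1)\le\dots\le f(\mathbf x_{n+1})$ and computes

$$\bar{\mathbf x}=\frac1n\sum_{i=1}^n\mathbf x_i,\qquad \mathbf x_r=\bar{\mathbf x}+\alpha(\bar{\mathbf x}-\mathbf x_{n+1}).$$

If

$$f(\mathbf x_1)\le f(\mathbf x_r)<f(\mathbf x_n),\tag{1.1}$$

then $\mathbf x_r$ replaces $\mathbf x_{n+1}$, and the iteration ends with this *reflection*. Otherwise the algorithm tries an expansion or a contraction, and may shrink the simplex. These three operations have parameters $\beta,\gamma,\delta$; see [4, 9] for their rules, which we shall not need. The standard parameters are $(\alpha,\beta,\gamma,\delta)=(1,2,\frac12,\frac12)$. For high dimensions, Gao and Han [4] proposed

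$$\alpha=1,\qquad\beta=1+\frac2n,\qquad\gamma=\frac34-\frac1{2n},\qquad\delta=1-\frac1n.\tag{1.2}$$

Throughout this paper $\alpha=1$ and arithmetic is exact.

Most of the theory concerns low dimensions. Convergence properties for $n\le2$ were established in [8, 9], and Galántai [3] studied convergence of the simplices through matrix products for $n\le8$. McKinnon [10] found strictly convex, nonquadratic functions on which the triangles degenerate and converge to a nonstationary point.

The loss of efficiency for large $n$ is known as the effect of dimensionality. Torczon [12] related it experimentally to the angle between the search direction and the gradient. Han and Neumann [5] analyzed the linear rate on $\mathbf x^T\mathbf x$ when the minimizer is an initial vertex. Gao and Han [4] proved that standard expansions and contractions give sufficient descent on uniformly convex functions, and concluded that reflections are the likely source of the inefficiency.

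This raises the question of how many reflections an easy problem can force. Gao and Han showed that a periodic pattern of reflections must end if $f$ is continuous with bounded level sets [4, Claim 2.4]. They also obtained arbitrarily long runs in $\mathbb R^3$ [4, Example 2.3], using a function fitted to the run one vertex at a time. A quadratic has only $O(n^2)$ coefficients, so a long run cannot be fitted in this way. In the other direction, Cao, Hu and Wang [1] obtained an $O(n^2\log(1/\varepsilon))$ iteration bound on smooth strongly convex functions for a method that keeps the simplex regular and imposes sufficient decrease. One might hope that the Nelder-Mead method also makes progress in polynomial time, at least on a well-conditioned quadratic and while its simplex is regular.

We show that it need not. To our knowledge, this is the first lower bound superpolynomial in the dimension for the method with a well-conditioned quadratic and a well-conditioned initial simplex. It is a counterpart of the Klee-Minty example [7] for the simplex method of linear programming. Section 2 states the result and reduces it to a construction, which is carried out in Section 3. Section 4 gives consequences for the usual implementations.

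## 2 A lower bound on the number of consecutive reflections

Put $N=n+1$ and $T_n=\lceil n^{\sqrt n/100}\rceil$.

**Theorem 2.1** *For every sufficiently large $n$, there are a regular simplex $\Delta\subset\mathbb R^n$ with unit edges and a polynomial $q$ of degree at most two with the following property. For all sufficiently small $\eta>0$, the quadratic*

$$f(\mathbf x)=\mathbf x^T\mathbf x-\eta\,q(\mathbf x)$$

*is strictly convex, and the first $T_n$ Nelder-Mead iterations from $\Delta$, with $\alpha=1$ and any $\beta,\gamma,\delta$, are reflections. During these iterations the simplex is regular with unit edges, the best vertex is unchanged, and every vertex $\mathbf x$ satisfies*

$$0.49<f(\mathbf x)-\min f<0.51.$$

We prescribe a periodic pattern of reflections and then find $q$ so that the algorithm follows it. From [4] we take two ideas: keeping some vertices fixed, and representing a period by a matrix. The geometry is that of chains of regular simplices joined along facets, whose near-closure in $\mathbb R^3$ is studied in [2].

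### 2.1 Periodic patterns

A *pattern* consists of a permutation $\pi$ of $\{1,\dots,p\}$ and integer *delays* $d_1,\dots,d_p\ge2$ with

$$m:=d_1+\dots+d_p\le N/2.$$

Take a regular simplex $\Delta$ with unit edges. Label $m$ of its vertices $\mathbf y_k(i)$, where $1\le k\le p$ and $0\le i<d_k$. Call the other $\kappa=N-m$ vertices *frozen*, and place the origin at their centroid.

The pattern is executed in rounds $t=0,1,\dots$, each with steps $k=1,\dots,p$. Step $k$ of round $t$ replaces $\mathbf y_k(t)$ by its reflection through the centroid of the other $n$ vertices. The new vertex is named

$$\mathbf y_{\pi(k)}(t+d_{\pi(k)}).\tag{2.1}$$

Thus the name of a vertex records when it will be removed. At the start of round $t$, the nonfrozen vertices are $\mathbf y_k(t+i)$, $0\le i<d_k$. Let $\mathbf c(t)$ be the centroid of all $N$ vertices at that moment.

In a regular simplex, the reflection of a vertex is its mirror image in the opposite facet. All these simplices are therefore regular with unit edges. Let $R$ be the affine map that fixes the frozen vertices and sends $\mathbf y_k(i)$ to $\mathbf y_k(i+1)$ for $0\le i<d_k$. It is an isometry fixing the origin. Since the steps commute with affine maps,

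$$\mathbf y_k(t)=R^t\mathbf y_k(0),\qquad\mathbf c(t)=R^t\mathbf c(0).$$

Points with barycentric coordinates $(t_i)$ and $(t_i')$ relative to $\Delta$ have squared distance $\frac12\sum(t_i-t_i')^2$. Hence

$$\|\mathbf y_k(t)\|^2=\frac12+\frac1{2\kappa},\qquad \|\mathbf x\|^2=\frac12-\frac1{2\kappa}\quad\text{for frozen }\mathbf x.\tag{2.2}$$

So $\mathbf x^T\mathbf x$ ties all nonfrozen vertices, and $q$ will decide their order. The first lemma lets us prescribe $q$ within one round.

**Lemma 2.2** *Suppose that any two delays differ by at least $2$. Then any prescribed values at $\mathbf y_1(0),\dots,\mathbf y_p(0)$ are attained by a polynomial $\varphi$ of degree at most two with $\varphi\circ R=\varphi$.*

*Proof* Put $j_k=d_k$ if $\pi^{-1}(k)\ge k$, and $j_k=d_k+1$ otherwise. The $j_k$ are distinct. Fix $k$, write $\mathbf y=\mathbf y_k(0)$, and let $\Delta'$ be the simplex just before $\mathbf y$ is removed. By (2.1), the points $\mathbf y_k(j)$ with $1\le j<j_k$ are other vertices of $\Delta'$. Thus

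$$\|\mathbf y-R^j\mathbf y\|=1\qquad(1\le j<j_k).$$

We claim that $\|\mathbf y-R^{j_k}\mathbf y\|>1$. The affine function

$$h(\mathbf x)=2\|\mathbf y\|^2-2\mathbf x^T\mathbf y-1$$

equals $\|\mathbf x-\mathbf y\|^2-1$ whenever $\|\mathbf x\|=\|\mathbf y\|$. By (2.2), its values on $\Delta'$ are $-1$ at $\mathbf y$, $1/\kappa$ at each frozen vertex, and $0$ at all other vertices.

Consider the $p$ consecutive steps starting with the removal of $\mathbf y$. Since all delays are at least $2$, each removes a vertex of $\Delta'$. The first creates a vertex with $h=1+2/n$. Each later step removes a vertex with $h=0$ from a simplex on which $h\ge0$ and $h\not\equiv0$, so it creates a vertex with $h>0$. One of these $p$ steps creates $\mathbf y_k(j_k)$, which proves the claim.

The polynomials $\varphi_l(\mathbf x)=\|\mathbf x-R^{j_l}\mathbf x\|^2-1$ are $R$-invariant. When the indices are ordered by $j_l$, the matrix $(\varphi_l(\mathbf y_k(0)))$ is triangular with positive diagonal. A linear combination of the $\varphi_l$ therefore has the required values. □

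The main task is to make all values change by almost the same amount from one round to the next.

**Proposition 2.3** *Let $n$ be sufficiently large and $r=\lfloor\sqrt n/40\rfloor$. There are a pattern whose delays differ pairwise by at least $2$, and a polynomial $q_0$ of degree at most two, such that $w=q_0\circ R-q_0$ satisfies*

$$w(\mathbf y_k(0))=1\quad(1\le k\le p),\qquad \sup_{\|\mathbf x\|\le1}|w(R\mathbf x)-w(\mathbf x)|\le N^{C-r}.\tag{2.3}$$

*Here $C$ is an absolute constant.*

We prove the proposition in Section 3.

### 2.2 Proof of Theorem 2.1

By Lemma 2.2, we can add an invariant polynomial to $q_0$ and obtain $q$ with

$$q(\mathbf y_k(0))=k/p,\qquad q\circ R-q=w.$$

All vertices lie in the unit ball, so (2.3) gives $|w(\mathbf y_k(t))-1|\le tN^{C-r}$. Summing over rounds,

$$\left|q(\mathbf y_k(t))-t-\frac kp\right|\le t^2N^{C-r}.$$

For large $n$, the right side is less than $1/(2p)$ whenever $t\le T_n+N$, because $2/100<1/40$. In this range $f(\mathbf y_k(t))$ is, by (2.2), a strictly decreasing function of $tp+k$. For small $\eta$, every frozen vertex has a smaller value than every $\mathbf y_k(t)$.

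Suppose the algorithm has followed the pattern up to, but not including, step $k$ of a round $t\le T_n$. Then $\mathbf y_k(t)$ is the unique worst vertex, and the vertex scheduled for the next step is the second worst. The reflection point (2.1) is scheduled later still. Its value is therefore strictly below the second worst value and strictly above the frozen values. So (1.1) holds, and the algorithm makes the prescribed step.

By induction, the algorithm follows the pattern for at least $T_n$ iterations, and its best vertex is frozen. Finally, as $\eta\to0$, the Hessian of $f$ tends to $2I$ and $\min f\to0$. The bounds on $f(\mathbf x)-\min f$ follow from (2.2) and $\kappa\ge N/2$. □

## 3 Why a periodic pattern can persist: nearly invariant functions

We construct a pattern with two affine functions that are almost invariant under $R$. Each is built from a solution of a linear recurrence that decays geometrically away from an exceptional site. The idea that two distant localized modes produce an exponentially small frequency is familiar in physics, for example from Kitaev's chain [6]. No result from that theory is needed.

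### 3.1 The pattern

Introduce steps $a_j^\pm,b_j^\pm$ for $0\le j\le4r$, with $j$ read modulo $4r+1$. Arrange them in words, called *loops*:

- for $j\notin\{r,3r\}$, one loop $b_j^+a_j^-b_j^-a_j^+$;
- for $j\in\{r,3r\}$, two loops $b_j^+a_j^+$ and $b_j^-a_j^-$.

Each loop $W$ with $j\ne0$ receives two more steps $s_W,s_W'$. There are also three steps $o_1,o_2,o_3$. A round begins with

$$o_1\ a_0^+\ o_2\ o_3\ b_0^+\ a_0^-\ b_0^-$$

and continues with all the words $s_W\,W\,s_W'$, in any fixed order. We identify each step with its position. Thus $p=24r+11$, and the $o$-steps have positions $1,3,4$.

The permutation $\pi$ fixes the $o$-steps, exchanges $s_W$ and $s_W'$, and satisfies

$$\pi(b_j^\pm)=a_{j+1}^\pm,\qquad\pi(a_{j+1}^\pm)=b_j^\mp.$$

Give the $o$-steps the odd delays $2p+1,2p+3,2p+5$. Give the other steps the distinct even delays $2,4,\dots,2(p-3)$, subject to one requirement. If $W_+,W_-$ are the two loops at an exceptional index, then the delays of $(s_{W_+},s_{W_-},s'_{W_+},s'_{W_-})$ are

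$$(2,4,8,6)\ \text{ for }j=r,\qquad(10,12,14,16)\ \text{ for }j=3r.\tag{3.1}$$

The delays differ pairwise by at least $2$. Their sum is $m=p^2+p+15=(0.36+o(1))n$, so $m\le N/2$ for large $n$.

### 3.2 Exact and approximate profiles

Consider an affine function during one reflection. Its values at the removed vertex, the new vertex, the old simplex centroid and the new simplex centroid have the form

$$u+v,\qquad u-v,\qquad u+v/N,\qquad u-v/N,\tag{3.2}$$

where $u$ is its value at $\bar{\mathbf x}$. The first and third values determine $(u,v)$. For an $R$-invariant function, the pairs $(u_k,v_k)$ in a round satisfy

$$u_k-v_k/N=u_{k+1}+v_{k+1}/N\qquad(k\bmod p),\tag{3.3}$$

$$u_k-v_k=u_{\pi(k)}+v_{\pi(k)}.\tag{3.4}$$

A *profile* is an array $\xi=(u_k,v_k)_{k=1}^p$ that satisfies (3.3) at all steps and (3.4) at all $o$-, $s$- and $s'$-steps. Its *residual* is the largest absolute error in (3.4) at the $a$- and $b$-steps. Let $E$ be the space of *exact* profiles, those with residual zero. We write $\xi[k]=u_k+v_k$.

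Profiles have a simple description. At an $o$-step, (3.4) says that $v=0$, so the centroid value does not change. For a pair $s=s_W$, $s'=s_W'$, it says that $(u_{s'},v_{s'})=(u_s,-v_s)$. Equivalently, if $s$ changes the centroid value from $\mu$ to $\nu$, then $s'$ changes it from $\nu$ to $\mu$. In that case

$$\xi[s]=\frac{\mu+\nu}2+\frac{N(\mu-\nu)}2,\qquad \xi[s']=\frac{\mu+\nu}2-\frac{N(\mu-\nu)}2.\tag{3.5}$$

It follows that profiles correspond bijectively to data at the $a$- and $b$-steps that satisfy (3.3) *cyclically within each loop*, including the loop with $j=0$.

Put $D_1=d_1$ and $D_2=d_3+d_4$. Define two symmetric bilinear forms on profiles:

$$\langle\xi,\zeta\rangle_+=\sum_{k=1}^pd_k\,\xi[k]\zeta[k]-N\xi[1]\zeta[1],$$

$$\langle\xi,\zeta\rangle_-=\langle\xi,\zeta\rangle_++(N^2-1)\bigl(D_1\xi[1]\zeta[1]+D_2\xi[3]\zeta[3]\bigr).\tag{3.6}$$

**Lemma 3.1**

*(a) The space $E$ has a basis $\mathbf 1,\sigma$, where $\mathbf 1[k]=1$ for all $k$, and*

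$$\sigma[1]=1/N,\qquad\sigma[3]=\sigma[4]=-1/N,\qquad\sigma[k]\in\{-1,1\}\ \text{ otherwise}.$$

*(b) There are profiles $\omega_1,\omega_2$ with residual at most $N^{1-r}$ and $|\omega_i[k]|\le N$, which vanish at the $o$-steps and satisfy*

$$\begin{pmatrix}\langle\omega_1,\mathbf 1\rangle_+&\langle\omega_1,\sigma\rangle_+\\ \langle\omega_2,\mathbf 1\rangle_+&\langle\omega_2,\sigma\rangle_+\end{pmatrix}=2NI+O(p).\tag{3.7}$$

*Proof* (a) The loop equations, and (3.4) at the $a$- and $b$-steps, are unchanged when the superscripts $+$ and $-$ are exchanged. We may therefore treat even and odd solutions separately. Write $(U_j,V_j)$ for the data at $a_j^+$ and $(U_j',V_j')$ for those at $b_j^+$.

For an even solution, the loop equations give $(U_j',V_j')=(U_j,-V_j)$, and (3.4) gives $(U_{j+1},V_{j+1})=(U_j',-V_j')$. So the even solutions are those with $(U_j,V_j)$ constant. The choices $(1,0)$ and $(0,1)$ define $\mathbf 1$ and $\sigma$. For $\sigma$ we have $\mu=1/N$ and $\nu=-1/N$ in (3.5). Hence

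$$\sigma[s_W]=1,\qquad\sigma[s_W']=-1.$$

Its values at the $o$-steps are the centroid values before and after $a_0^+$, which are $1/N$ and $-1/N$.

For an odd solution, the loop equations are

$$U_j-V_j/N=U_j'+V_j'/N,\qquad U_j'-V_j'/N=\epsilon_j(U_j+V_j/N),$$

where $\epsilon_j=1$ for $j\in\{r,3r\}$ and $\epsilon_j=-1$ otherwise. They give

$$(U_j',V_j')=\begin{cases}(U_j,-V_j),&j\in\{r,3r\},\\(-V_j/N,\ NU_j),&\text{otherwise}.\end{cases}\tag{3.8}$$

Equations (3.4) give $(U_{j+1},V_{j+1})=(-V_j',U_j')$. The passage from $j$ to $j+1$ is thus multiplication by

$$S=\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{ if }j\in\{r,3r\},\qquad M=\begin{pmatrix}-N&0\\0&-1/N\end{pmatrix}\ \text{ otherwise}.$$

Since $SMS=M^{-1}$, the product over all $4r+1$ indices is

$$M^rSM^{2r-1}SM^r=M.$$

This matrix has no nonzero fixed vector, so there is no nonzero odd solution.

(b) Take $j_0=r$ for $\omega_1$ and $j_0=3r$ for $\omega_2$. Define an odd profile $\omega$ by (3.8) and

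$$(U_j,V_j)=\begin{cases}\bigl((-N)^{j-j_0},\,0\bigr),&j_0-r<j\le j_0,\\ \bigl(0,\,(-N)^{j_0+1-j}\bigr),&j_0<j<j_0+r,\\ (0,0),&\text{otherwise}.\end{cases}$$

The recurrence holds except at the two ends of the support, where the errors in (3.4) have modulus $N^{1-r}$. The profile vanishes on the loop with $j=0$. Hence it vanishes at the $o$-steps, and $\mu=0$ in every instance of (3.5).

If $1\le i=|j-j_0|<r$, the centroid values within loop $j$ have modulus $N^{-i}$. Thus $|\omega[k]|\le N^{1-i}$ on that loop and at its two enclosing steps. On the loops $W_\pm$ at $j_0$, the data are $(\pm1,0)$, and

$$\omega[s_{W_\pm}]=\mp\frac{N-1}2,\qquad\omega[s'_{W_\pm}]=\pm\frac{N+1}2.$$

All steps other than these four contribute $O(p)$ in total to the pairings, since the delays are $O(p)$. Let $A=d_{s_{W_+}}-d_{s_{W_-}}$ and $A'=d_{s'_{W_+}}-d_{s'_{W_-}}$. Then

$$\langle\omega,\mathbf 1\rangle_+=\frac N2(A'-A)+O(p),\qquad \langle\omega,\sigma\rangle_+=-\frac N2(A'+A)+O(p).$$

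By (3.1), $(A,A')$ is $(-2,2)$ for $\omega_1$ and $(-2,-2)$ for $\omega_2$. This proves (3.7). □

### 3.3 Two affine functions for each profile

Let $\mathcal V$ be the space of affine functions that are constant on the set of frozen vertices. It is preserved by composition with $R$. An element of $\mathcal V$ is freely and uniquely specified by its values at the $m+1$ points

$$\mathbf c(0),\qquad\mathbf y_k(i)\quad(1\le k\le p,\ 0\le i<d_k).\tag{3.9}$$

Put $\lambda_1=\lambda_4=-N$, $\lambda_3=N$, and $\lambda_k=1$ otherwise. For a profile $\xi$, define $\xi^+,\xi^-\in\mathcal V$ at the points (3.9) by

$$\begin{aligned}\xi^+(\mathbf y_k(i))&=\xi[k],&\xi^+(\mathbf c(0))&=\xi[1],\\ \xi^-(\mathbf y_k(i))&=(-1)^i\lambda_k\xi[k],&\xi^-(\mathbf c(0))&=-\xi[1].\end{aligned}$$

**Lemma 3.2** *For either choice of sign, the following hold.*

*(a) At the points (3.9), $|\xi^\pm\circ R\mp\xi^\pm|$ is at most the residual of $\xi$. In particular, $e^\pm\circ R=\pm e^\pm$ for $e\in E$.*

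*(b) If $\langle\xi,e\rangle_\pm=0$ for all $e\in E$, then $\xi^\pm=g\circ R\mp g$ for some $g\in\mathcal V$.*

*Proof* (a) By (3.2), (3.3) and induction on $k$, the data of $\xi^+$ in round $0$ are exactly the pairs of $\xi$. Therefore $\xi^+\circ R-\xi^+$ vanishes at $\mathbf c(0)$ and at $\mathbf y_k(i)$ for $i<d_k-1$. At $\mathbf y_{\pi(k)}(d_{\pi(k)}-1)$ it equals the error in (3.4).

For $\xi^-$, the choice of $\lambda_k$ gives $u=0$ at each $o$-step. Such a step negates both the vertex value and the centroid value. Step $1$ changes the centroid value from $-\xi[1]$ to $\xi[1]$, and the sign changes at steps $3$ and $4$ cancel. So all other steps again have the data of $\xi$, and $\xi^-(\mathbf c(1))=\xi[1]$. The assertion follows as before, because the $o$-steps have odd delays and all other steps have even delays.

(b) We first show that

$$\{g\in\mathcal V:g\circ R=\pm g\}=\{e^\pm:e\in E\}.\tag{3.10}$$

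One inclusion is (a). If $g\circ R=g$, the data of $g$ in round $0$ form an exact profile $e$, and $g=e^+$.

Suppose $g\circ R=-g$. Its data satisfy (3.4) away from the $o$-steps, since the delays there are even. At an $o$-step the odd delay forces $u=0$, so the centroid value changes sign. The changes at steps $3$ and $4$ cancel, and the change at step $1$ cancels the sign in $g(\mathbf c(1))=-g(\mathbf c(0))$. Hence the data away from the $o$-steps are those of an exact profile $e$. At an $o$-step, the removed value is $N$ times the preceding centroid value. Thus $g=e^-$, which proves (3.10).

Now consider the nondegenerate symmetric form on $\mathcal V$

$$B(g,h)=\sum_{k=1}^p\sum_{i=0}^{d_k-1}g(\mathbf y_k(i))\,h(\mathbf y_k(i))-N\,g(\mathbf c(0))\,h(\mathbf c(0)).$$

If $g,h$ have data $(u,v),(u',v')$ in a reflection, then by (3.2) the sum of $gh$ over the vertices changes by $-2(uv'+u'v)$. So does $N$ times the value of $gh$ at the centroid. Applying this to a whole round gives $B(g\circ R,h\circ R)=B(g,h)$.

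Consequently the range of $g\mapsto g\circ R\mp g$ is the $B$-orthogonal complement of its kernel. The definitions give $B(\xi^\pm,e^\pm)=\langle\xi,e\rangle_\pm$, so (b) follows from (3.10). □

### 3.4 Proof of Proposition 2.3

Use the basis $e_1=(\mathbf 1+N\sigma)/2$, $e_2=(\mathbf 1-N\sigma)/2$ of $E$. By Lemma 3.1(a),

$$(e_1[k],e_2[k])=\begin{cases}(1,0),&k=1,\\(0,1),&k=3,4,\\ \left(\frac{1\pm N}2,\frac{1\mp N}2\right),&\text{otherwise}.\end{cases}\tag{3.11}$$

Let $G_{ij}=\langle e_i,e_j\rangle_+$. In particular,

$$G_{12}=G_{21}=-\tfrac14(N^2-1)(m-D_1-D_2)\le-1.\tag{3.12}$$

*Choice of profiles.* For $i=1,2$ put

$$\zeta_i=\sum_{j=1}^2\frac{G_{ij}}{(N^2-1)D_j}\,e_j+\chi_i,\qquad \xi_i=\zeta_i+e_i,$$

where $\chi_i\in\operatorname{span}\{\omega_1,\omega_2\}$ is chosen so that $\langle\xi_i,e\rangle_+=0$ for all $e\in E$. This is possible because $p=O(\sqrt N)$ makes the matrix (3.7) invertible. Since $\chi_i$ vanishes at the $o$-steps, (3.6) and (3.11) give

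$$\langle\zeta_i,e_j\rangle_-=\langle\zeta_i,e_j\rangle_++G_{ij}=\langle\xi_i,e_j\rangle_+=0.$$

By Lemma 3.2(b), there are affine functions $g_i,h_i$ with

$$g_i\circ R-g_i=\xi_i^+,\qquad h_i\circ R+h_i=\zeta_i^-.$$

*Choice of the quadratic.* Let $\rho=m/N$. Define a $2\times2$ matrix $\Phi$, not necessarily symmetric, by

$$\Phi_{11}=\Phi_{22}=\rho,\qquad(\Phi G)_{11}=(\rho-1)D_1,$$

$$\rho\,\frac{1+N^2}2+(\Phi_{12}+\Phi_{21})\,\frac{1-N^2}4=1.$$

By (3.12), the condition on $(\Phi G)_{11}$ determines $\Phi_{12}$. The last equation then determines $\Phi_{21}$. By (3.11),

$$\sum_{i,j}\Phi_{ji}\,e_j[k]e_i[k]=\begin{cases}\rho,&k\in\{1,3,4\},\\1,&\text{otherwise}.\end{cases}\tag{3.13}$$

Inserting (3.13) in the definition of $G$ yields

$$\operatorname{tr}(\Phi G)=(m-D_1-D_2)+\rho(D_1+D_2)-N\rho=(\rho-1)(D_1+D_2).$$

Therefore we also have $(\Phi G)_{22}=(\rho-1)D_2$.

Set

$$q_0=\sum_{i,j}\Phi_{ji}\,(e_j^+g_i+e_j^-h_i).$$

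This polynomial has degree at most two. Since $e_j^\pm\circ R=\pm e_j^\pm$,

$$w=q_0\circ R-q_0=\sum_{i,j}\Phi_{ji}\,(e_j^+\xi_i^+-e_j^-\zeta_i^-).$$

*Values of $w$.* We have

$$w(\mathbf y_k(0))=\sum_{i,j}\Phi_{ji}\,e_j[k]\bigl(e_i[k]-(\lambda_k^2-1)\zeta_i[k]\bigr).$$

For $k\notin\{1,3,4\}$, this equals $1$ by (3.13). For the remaining steps, put $l=1$ if $k=1$ and $l=2$ if $k=3,4$. Then $(\lambda_k^2-1)\zeta_i[k]=G_{il}/D_l$, and so

$$w(\mathbf y_k(0))=\rho-\frac{(\Phi G)_{ll}}{D_l}=1.$$

*Near invariance of $w$.* We have

$$w\circ R-w=\sum_{i,j}\Phi_{ji}\bigl[e_j^+(\xi_i^+\circ R-\xi_i^+)+e_j^-(\zeta_i^-\circ R+\zeta_i^-)\bigr].\tag{3.14}$$

The entries of $G$, and the values of $e_j^\pm$ at the points (3.9), are bounded by $N^{O(1)}$. By (3.12) and (3.7), so are the entries of $\Phi$ and the coefficients of $\omega_1,\omega_2$ in $\chi_i$. The residuals of $\xi_i$ and $\zeta_i$ are therefore at most $N^{O(1)-r}$.

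Suppose $g\in\mathcal V$ is bounded in modulus by $K$ at the points (3.9). Its frozen value then has modulus at most $(N+m)K/\kappa\le3K$. The barycentric coordinates of a point in the unit ball have absolute sum at most $1+\sqrt{2N}$. Hence $|g|\le3(1+\sqrt{2N})K$ on that ball. Applying this bound and Lemma 3.2(a) to the factors in (3.14) completes the proof of (2.3). □

**Remark 3.3** In barycentric coordinates, the construction uses only polynomially many rational matrix operations and linear systems, all with data of polynomial bit length. Thus $q$ can be taken to have rational coefficients in these coordinates, computable in time polynomial in $n$.

## 4 Consequences for implementations with standard or adaptive parameters

The run in Theorem 2.1 is certified by finitely many strict inequalities. At each step, the removed vertex is worse than all others, and the reflection point is better than one retained vertex and worse than another. The run therefore persists under sufficiently small changes of the initial simplex and of the function values. We also use the invariance of the algorithm under affine changes of variables.

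**Corollary 4.1** *Let $n$ be sufficiently large, let $\alpha=1$, and let $\beta,\gamma,\delta$ be arbitrary.*

*(a) For $f(\mathbf x)=\mathbf x^T\mathbf x$, every neighborhood of the regular simplex $\Delta$ of Theorem 2.1 contains a nonempty open set of initial simplices for which the first $T_n$ iterations are reflections and all vertex values stay in $(0.49,0.51)$.*

*(b) Let $f$ be twice continuously differentiable near a local minimizer with positive definite Hessian. In every neighborhood of that minimizer there is a nonempty open set of initial simplices for which the first $T_n$ iterations are reflections.*

*Proof* (a) Write the quadratic of Theorem 2.1 as $\min f+\|A_\eta(\mathbf x-\mathbf x_\eta)\|^2$, where $A_\eta\to I$ and $\mathbf x_\eta\to0$ as $\eta\to0$. The simplices $A_\eta(\Delta-\mathbf x_\eta)$ tend to $\Delta$. Each has the required property, as do all sufficiently close simplices.

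(b) After an affine change of variables, $f(\mathbf x)=f(0)+\mathbf x^T\mathbf x+o(\|\mathbf x\|^2)$. As $s\to0$, the function $s^{-2}(f(s\mathbf x)-f(0))$ tends to $\mathbf x^T\mathbf x$ uniformly on bounded sets. Scale a simplex from (a) by a sufficiently small $s$. □

Implementations usually start from a coordinate simplex, with vertices $\mathbf x_0$ and $\mathbf x_0+\tau\mathbf e_i$, where the $\mathbf e_i$ are the coordinate unit vectors. The experiments on $\mathbf x^T\mathbf x$ in [4] use $\tau=0.05$. This choice does not remove the worst case.

**Corollary 4.2** *Let $n$ be sufficiently large, $\mathbf x_0\in\mathbb R^n$ and $\tau>0$. There is a strictly convex quadratic with condition number at most $1+3/n$ on which the first $T_n$ iterations from the coordinate simplex, with $\alpha=1$ and any $\beta,\gamma,\delta$, are reflections. During these iterations every vertex is at distance at least $\tau\sqrt n/3$ from the minimizer, and $\max_i\|\mathbf x_i-\mathbf x_1\|_\infty\ge\tau$.*

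*Proof* We may assume $\mathbf x_0=0$ and $\tau=1$. Transfer the pattern and $q$ by an affine map that sends the nonfrozen vertices of $\Delta$ to $\mathbf e_1,\dots,\mathbf e_m$ and the frozen vertices to $0,\mathbf e_{m+1},\dots,\mathbf e_n$. Define

$$\theta(\mathbf x)=\frac{1-x_1-\dots-x_m}\kappa,\qquad f_0(\mathbf x)=\sum_{i=1}^n(x_i^2-x_i)+\theta(\mathbf x)^2-3\theta(\mathbf x).$$

Reflections involve the frozen vertices only through their sum. So at each $\mathbf y_k(t)$, all frozen barycentric coordinates equal $\theta$, and $\sum_{i=1}^nx_i=1-\theta$. In these coordinates, the first identity in (2.2) reads

$$\theta^2+\sum_{i=1}^nx_i^2=1+2\theta.$$

Hence $f_0(\mathbf y_k(t))=0$. At the frozen vertices, $f_0=\kappa^{-2}-3\kappa^{-1}<0$. The argument of Section 2.2 now applies to $f_0-\eta q$.

The eigenvalues of $\frac12\nabla^2f_0$ are $1$ and $1+m/\kappa^2\le1+2/N$. At $\mathbf x=(\frac12,\dots,\frac12)^T$ we have $-\frac12\le\theta\le0$, so $\min f_0\le-n/4+2$. For large $n$ and small $\eta$, every vertex value thus exceeds the minimum by at least $n/5$. The bounds on the condition number and the distance follow. Finally, the best vertex is frozen, and any two frozen vertices are at distance $1$ in the maximum norm. □

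In particular, a stopping test that requires the simplex to be smaller than a tolerance below $\tau$ is not met during these $T_n$ iterations.

## 5 Final remarks and future research

Reflections alone can make the cost of the Nelder-Mead method superpolynomial in the dimension, even with a regular simplex and nearly spherical level sets. No expansion, contraction or shrink is attempted in our examples. Thus neither (1.2) nor any other rule for $\beta,\gamma,\delta$, including one that depends on the history of the run, gives a polynomial worst-case bound on these problems when $\alpha=1$. Keeping the simplex well shaped is not sufficient either.

The result is a worst-case, asymptotic statement. We have not estimated the smallest dimension in which it applies. The decreases in $f$ along the run are extremely small, and we do not claim that the run survives floating-point rounding or describes the typical behavior measured in [4]. There is no conflict with the practical gains reported there for (1.2).

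Two questions remain. First, the square root in the exponent comes from Lemma 2.2, which needs $p$ distinct delays and hence about $p^2$ vertices. We do not know whether $2^{cn}$ consecutive reflections are possible under the hypotheses of Theorem 2.1. Second, it would be useful to know whether a random perturbation of the initial simplex, of inverse polynomial size, makes runs of reflections on well-conditioned quadratics polynomially short with high probability.

## References

1. Cao, L., Hu, W., Wang, J.: Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization. arXiv:2508.16561 (2025)
2. Elgersma, M., Wagon, S.: The quadrahelix: a nearly perfect loop of tetrahedra. arXiv:1610.00280 (2016)
3. Galántai, A.: Convergence of the Nelder-Mead method. Numer. Algorithms **90**, 1043–1072 (2022)
4. Gao, F., Han, L.: Implementing the Nelder-Mead simplex algorithm with adaptive parameters. Comput. Optim. Appl. **51**, 259–277 (2012)
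5. Han, L., Neumann, M.: Effect of dimensionality on the Nelder-Mead simplex method. Optim. Methods Softw. **21**, 1–16 (2006)
6. Kitaev, A.Yu.: Unpaired Majorana fermions in quantum wires. Phys.-Usp. **44** (suppl.), 131–136 (2001)
7. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Shisha, O. (ed.) Inequalities III, pp. 159–175. Academic Press, New York (1972)
8. Lagarias, J.C., Poonen, B., Wright, M.H.: Convergence of the restricted Nelder-Mead algorithm in two dimensions. SIAM J. Optim. **22**, 501–532 (2012)
9. Lagarias, J.C., Reeds, J.A., Wright, M.H., Wright, P.E.: Convergence properties of the Nelder-Mead simplex method in low dimensions. SIAM J. Optim. **9**, 112–147 (1998)
10. McKinnon, K.I.M.: Convergence of the Nelder-Mead simplex method to a nonstationary point. SIAM J. Optim. **9**, 148–158 (1998)
11. Nelder, J.A., Mead, R.: A simplex method for function minimization. Comput. J. **7**, 308–313 (1965)
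12. Torczon, V.: Multi-directional Search: A Direct Search Algorithm for Parallel Machines. Ph.D. thesis, Rice University (1989)
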